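# Differentially Private Counting Queries on Exact Shortest Paths of Approximate Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentially private counting query problem, a graph has public edge weights and private edge attributes, and the attribute sum along one path is released for each pair of vertices. On exact shortest paths the optimal worst-case error is $\widetilde\Theta(n^{1/4})$. Campbell and Zhu obtained much smaller error on approximate shortest paths, but their paths come from many different trees and need not be shortest for any single weight function. We ask what is possible if one approximates the *weights* and then follows exact shortest paths. For undirected graphs with weights in $[1,\mathrm{poly}(n)]$ and any fixed $\xi>0$, we show that raising each weight by a factor of at most $1+\xi$ permits an $\varepsilon$-DP release with error $2^{O((\log\log n)^3)}/\varepsilon$. We also show that polylogarithmic error is impossible in general. On certain unweighted graphs, every reweighting chosen independently of the attributes, even one that distorts distances by $2^{(\log n)^{0.99}}$, leaves error $2^{\Omega((\log\log n)^2)}/\varepsilon$ under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon\le 1/12$.

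## 1 Introduction

Differential privacy (DP) limits how much the output of an algorithm can reveal about one individual. In the *counting query* problem, the input is a connected undirected graph $G=(V,E,\mathbf w)$ with public weights, together with private attributes $f:E\to\mathbb R_{\ge0}$. A path is fixed for each pair of vertices, and the sum of $f$ along every such path must be released privately. For shortest paths, the optimal worst-case additive error is $\widetilde\Theta(n^{1/4})$ [12, 6, 3].

Campbell and Zhu [8] showed that this barrier disappears on approximate shortest paths. They route each pair in one tree of a collective tree spanner. This gives error $\widetilde O(\sqrt{kn^{1/k}})$ under $(\varepsilon,\delta)$-DP at stretch $O(k\log\log n)$, and hence polylogarithmic error at polylogarithmic stretch.

Their relaxation gives up more than exactness. The tree depends on the pair, so the route from $u$ to $v$ may pass through $x$ without continuing along the route from $x$ to $v$. Many networks cannot be operated in this way. In link-state routing, the operator publishes one weight per link and traffic follows shortest paths [19]. A road authority can set tolls, but drivers then choose their own cheapest routes. This suggests the following question.

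> Can the error be reduced by slightly changing the public weights, and then counting along the *exact* shortest paths of the new weights?

In other words, is the $n^{1/4}$ barrier stable under small changes of the metric? We show that it is not, for any undirected graph with polynomially bounded weights. Small discounts on a hierarchy of highways, followed by smaller random discounts, force shortest paths with nearby endpoints to merge. This brings the error down to $2^{\mathrm{poly}(\log\log n)}$. We also show that a bound of this form is the best possible.

### 1.1 Our Results

A *$t$-reweighting* of $G$ is a weight function $\mathbf w'$ with $d_{\mathbf w}\le d_{\mathbf w'}\le t\cdot d_{\mathbf w}$. Reweightings are public and do not depend on $f$. Logarithms are in base 2.

**Theorem 1.** *Let $G$ be a connected undirected graph with $n\ge2$ vertices and weights in $[1,W]$. Let $\xi\in(0,1]$ and $L=\log(4nW/\xi)$. There are weights $\mathbf w'$ with unique shortest paths and with $\mathbf w(e)\le \mathbf w'(e)\le(1+\xi)\mathbf w(e)$ for all $e$, and a number*
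$$\Lambda=(L/\xi)^{O(\log^2L)},$$
*such that the following holds. For $\varepsilon\in(0,1]$ and $\gamma\in(0,0.5]$, there is an $\varepsilon$-DP algorithm for the counting queries on all $\mathbf w'$-shortest paths that is $\Lambda\log(1/\gamma)/\varepsilon$-accurate with probability $1-\gamma$.*

**Theorem 2.** *There is a constant $C_0$ such that, whenever $t\ge2$ and $y=\log n/\log t\ge C_0$, some connected unweighted graph with at most $n$ vertices has the following property. Take any $t$-reweighting $\mathbf w'$, and any choice of one $\mathbf w'$-shortest path per pair. If $0\le\delta\le\varepsilon\le1/12$ and an $(\varepsilon,\delta)$-DP algorithm for these counting queries is $\alpha$-accurate with probability $2/3$, then*
$$\alpha\ge 2^{(\log y)^2/60}/\varepsilon .$$

The two theorems give the same form of answer over a very wide range of distortions.

**Corollary 1.** *Let $1+1/\log n\le t\le2^{(\log n)^{0.99}}$ and $\varepsilon\le1/12$. Over connected undirected graphs with at most $n$ vertices and weights in $[1,\mathrm{poly}(n)]$, the worst-case $\varepsilon$-DP error (with probability $2/3$) after the best $t$-reweighting lies between*
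$$2^{\Omega((\log\log n)^2)}/\varepsilon\qquad\text{and}\qquad 2^{O((\log\log n)^3)}/\varepsilon .$$

In particular, the polylogarithmic error of [8] cannot be reproduced by a reweighting of polylogarithmic distortion.

The weights of Theorem 1 also escape two lower bounds outside privacy. Shortest paths can have hereditary discrepancy $\widetilde\Omega(n^{1/4})$ [6], and exact hopsets of linear size can require hopbound $\widetilde\Omega(\sqrt n)$ [7].

**Corollary 2.** *In Theorem 1, the $\mathbf w'$-shortest paths have hereditary vertex and edge discrepancy at most $\Lambda$. Moreover, $(V,E,\mathbf w')$ has an exact hopset with at most $\Lambda n$ edges and hopbound $\Lambda$.*

### 1.2 Related Work

**Differentially Private Range Query.** Deng et al. [12] introduced counting queries on shortest paths and obtained error $\widetilde O(n^{1/4})$ under $(\varepsilon,\delta)$-DP. Ashvinkumar et al. [3] obtained the same under $\varepsilon$-DP, and Bodwin et al. [6] proved the matching lower bound. For $(1+\xi)$-reweightings of general graphs, we know of no earlier bound better than $\widetilde O(n^{1/4})$, which leaves the weights unchanged.

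For unrestricted approximate paths, the tree covers of Elkin and Shabat [18] improve the stretch in [8] to about $2k$. The closest earlier result is the $(1+\xi)$-hopset of [3], which has hopbound $O((k/\xi)^k\log^2n)$ and bypasses each vertex $O(kn^{1/k}\log^2n)$ times. Adding noise to its edges gives error $2^{O(\sqrt{\log n\log\log n})}$ for fixed $\xi$, on routes that need not be shortest for any weights. For polynomially bounded weights, Theorem 1 improves this error while meeting the stronger requirement on the routes.

**Reweighting and Perturbation.** Bernstein, Bodwin and Wein [5] ask when reweighting can lower the aspect ratio while preserving shortest paths. Cizma and Linial [11] study how well a given subpath-closed path system can be approximated by a metric. Dorkofikis et al. [14] obtain low-stretch spanning trees as shortest-path trees of perturbed weights. Making higher levels of a hierarchy slightly cheaper is an idea found in the road network model of Abraham et al. [2]. Friedrichs and Lenzen [20] apply it to auxiliary edges, whereas we may only change the weights of existing edges.

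**Sources of Our Techniques.** Lemma 4 adapts the superclustering of Elkin and Peleg [17]. Lemma 6 is an isolation argument in the spirit of [25, 24]. Lemma 7 uses the sampling hierarchy of Thorup and Zwick [26], as do the hopsets of [16, 21]. Lemma 9 uses dyadic intervals as in [9]. The lower bound combines a variant of the graphs of Abboud, Bodwin and Pettie [1] with metric differentiation on recursively defined graphs (cf. [23]). It ends with a trace argument [10] and a reconstruction attack [13].

## 2 Preliminaries

**Definition 1.** Attribute functions $f_1,f_2$ on the same weighted graph are *neighboring* if $\sum_e|f_1(e)-f_2(e)|\le1$.

**Definition 2.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP*, for $\varepsilon>0$, if $\mathbb P[\mathcal A(f_1)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(f_2)\in S]+\delta$ for all neighboring $f_1,f_2$ and all events $S$. We write $\varepsilon$-DP when $\delta=0$.

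**Definition 3.** An algorithm is *$\alpha$-accurate with probability $1-\gamma$* if, for every $f$, with probability at least $1-\gamma$ all of its answers are within $\alpha$ of the true sums.

We use three standard tools.

**Lemma 1 (Laplace Mechanism, [15]).** *If a vector of statistics changes by at most $\Delta$ in $\ell_1$ between neighboring inputs, then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate is $\varepsilon$-DP.*

**Lemma 2 (Greedy Hitting Set).** *Let $N\ge2$. Given at most $N^2$ subsets of a set $Y$, each of size at least $a>0$, the greedy algorithm finds at most $3|Y|\log N/a$ elements that hit all of them.*

**Lemma 3 (Sparse Partitions, [22]).** *There is an integer $\sigma=O(\log N)$ such that, for every $s>0$, every $N$-point metric can be partitioned in polynomial time into clusters of diameter at most $s$, with each ball of radius $s/\sigma$ meeting at most $\sigma$ clusters.*

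In an unweighted graph, it follows that for $p\ge s$, a path with at most $p$ edges meets at most
$$\sigma(1+\sigma p/s)\le2\sigma^2p/s\tag{1}$$
clusters.

## 3 DP Counting Queries on Reweighted Shortest Paths

Lemmas 4–6 construct weights under which shortest paths with nearby endpoints merge. Lemmas 7–9 deduce that every shortest path is a disjoint union of a few sets from a family of small overlap. The algorithm adds noise to the sums over these sets.

Until the proof of Theorem 1, $G$ is connected and unweighted with $N\ge16$ vertices, and $\xi\in(0,1]$. Let $T=\lfloor\log N\rfloor+1$. We write $\mathsf{poly}$ for a quantity bounded by $(T/\xi)^{O(1)}$. The distance $d$ and the balls $B(x,r)$ always refer to the unweighted graph.

For $g:V\to\mathbb R$ and a walk $P$, let
$$\mathrm{len}_g(P)=\sum_{xy\in P}\frac{g(x)+g(y)}2 .$$
For a set $S$, $\mathrm{len}_S$ refers to its indicator function. A path $P$ has at least $\mathrm{len}_S(P)$ vertices in $S$.

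A *cost function* is a map $c:V\to[1,2]$, and $d_c$ is the metric defined by $\mathrm{len}_c$. Since $d\le d_c\le2d$:

(∗) Two vertices $x,y$ of a $c$-shortest path are at most $2d(x,y)$ edges apart along it.

The first step finds highways that nearly preserve long distances and are sparse in every ball. For $F\subseteq V$, let $c^F$ equal $c$ on $F$ and $2$ elsewhere.

**Lemma 4.** *Let $c$ be a cost function, $s\ge1$ an integer and $\theta\in(0,1]$. There is a family of $c$-shortest paths, with vertex set $F$, such that*

*(a) each ball of radius $s$ meets at most $(T/\theta)^{O(1)}$ of the paths;*

*(b) $d_{c^F}\le(1+\theta)d_c+\beta s$, where $\beta=(T/\theta)^{O(\log T)}$ depends only on $T$ and $\theta$.*

*Proof.* Set
$$k=\lceil2\log T\rceil,\qquad K=4\lceil42kT/\theta\rceil,\qquad r_i=K^is,\qquad m_1=K^8,\qquad m_{i+1}=m_i^{3/2}.$$
Then $K\ge16$, $m_{k+1}>N$ and $\sqrt{m_i}\ge K^{2i+2}$.

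A *piece* is a $c$-shortest path with at most $s$ vertices. We keep a family of *settled* pieces, initially empty, and a family $\mathcal U$ of unsettled pieces, initially the $N$ one-vertex paths. Let $\mathrm{vol}(x,r)$ count the pieces of $\mathcal U$ whose first vertex is in $B(x,r)$. The *level* of a vertex $x$ is the largest $i\ge1$ with $\mathrm{vol}(x,r_i)\ge m_i$, or $0$ if there is none. A round computes the levels and then does the following.

1. Settle every piece of $\mathcal U$ that contains a vertex of level $0$.
2. For each $i\ge1$, choose a maximal set $A_i$ of level-$i$ vertices at pairwise distance more than $2r_i$.
3. For each $i\ge1$ and all $a,a'\in A_i$ with $d(a,a')\le r_{i+1}/2$, divide the vertices of a $c$-shortest $a$–$a'$ path into at most $2K^{i+1}$ pieces, as (∗) allows. These pieces replace $\mathcal U$.

*Termination.* The balls $B(a,r_i)$ with $a\in A_i$ are disjoint, so $|A_i|\le|\mathcal U|/m_i$. Since $\mathrm{vol}(a,r_{i+1})<m_{i+1}$, each $a$ has at most $m_{i+1}/m_i$ partners $a'$. The number of new pieces is therefore at most
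$$|\mathcal U|\sum_{i\ge1}\frac{2K^{i+1}}{\sqrt{m_i}}\le|\mathcal U|\sum_{i\ge1}2K^{-i-1}\le|\mathcal U|/2 .$$
Thus levels never exceed $k$, and $\mathcal U$ is empty after $T$ rounds. We output the settled pieces.

*Part (a).* Suppose a piece settled in some round meets $B(y,s)$, and let $x$ be a level-$0$ vertex on it. Every piece of $\mathcal U$ that meets this ball starts within $4s\le r_1$ of $x$. So fewer than $m_1$ such pieces are settled in that round, and at most $TK^8$ overall.

*Part (b).* Let $H$ and $H'$ be the vertex sets of all pieces, settled or not, before and after a round. We claim that if $P$ is a $u$–$v$ walk with $p$ edges and all levels at most $i$, then
$$d_{c^{H'}}(u,v)\le\mathrm{len}_{c^H}(P)+84ip/K+21r_i.\tag{2}$$
For $i=0$ this holds because every level-$0$ vertex of $H$ is in $H'$.

For $i\ge1$, divide $P$ into at most $1+4p/r_{i+1}$ subwalks of at most $r_{i+1}/4$ edges. A subwalk with no level-$i$ vertex is handled by induction. In any other subwalk, let $x$ and $y$ be the first and last level-$i$ vertices, and take $a,a'\in A_i$ within $2r_i$ of them. Then $d(a,a')\le r_{i+1}/2$, so $H'$ contains a $c$-shortest $a$–$a'$ path. Hence
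$$d_{c^{H'}}(x,y)\le8r_i+d_c(a,a')\le16r_i+d_c(x,y).$$
Apply induction to the portions strictly before $x$ and strictly after $y$. The two edges joining these portions to $x$ and $y$ lose at most $1$ each. A subwalk with $p'$ edges thus loses at most
$$84(i-1)p'/K+16r_i+42r_{i-1}+2\le84(i-1)p'/K+21r_i .$$
Summing over the subwalks proves (2).

By (2), $d_{c^{H'}}\le(1+\theta/(2T))\,d_{c^H}+21r_k$. Initially $c^H=c$, so $T$ rounds give (b) with $\beta=42TK^k$. □

Next we make the highways attractive at all scales at once. The conclusion must survive a further small perturbation. From now on, $\theta=\xi/(32T)$.

**Lemma 5.** *There are a cost function $c^*\le1+\xi/2$, sets $F_0,\dots,F_{T-1}\subseteq V$, and an integer $\beta_1=(T/\xi)^{O(\log T)}$ such that for each $j$, with $s=2^j$:*

*(a) each ball of radius $s$ contains at most $\mathsf{poly}\cdot s$ vertices of $F_j$;*

*(b) if $c^*\le c\le c^*+\theta$, then every $c$-shortest path $Q$ with $p\ge\beta_1s$ edges has $\mathrm{len}_{F_j}(Q)\ge p/2$.*

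*Proof.* Let $\eta=16\theta$, $c_{T-1}\equiv1$ and $F_T=\varnothing$. For $j=T-1,\dots,0$, apply Lemma 4 to $(c_j,2^j,\theta)$, and obtain $F_j$ by adding the resulting vertices to $F_{j+1}$. Then obtain $c_{j-1}$ from $c_j$ by adding $\eta$ outside $F_j$. Put $c^*=c_{-1}$, so that $c^*\le1+T\eta=1+\xi/2$.

A ball of radius $s=2^j$ meets at most $\mathsf{poly}$ paths from each step $j'\ge j$. By (∗), it contains at most $4s+1$ vertices of each. This proves (a).

The sets are nested, so $c^*=c_j$ on $F_j$, and $c_j+\eta\le c^*\le2$ elsewhere. Let $u,v$ be the ends of $Q$. Using $c\le(1+\theta)c^*$ and then Lemma 4(b),
$$d_{c_j}(u,v)+\eta\,\mathrm{len}_{V\setminus F_j}(Q)\le\mathrm{len}_{c^*}(Q)\le d_c(u,v)\le d_{c^*}(u,v)+2\theta p\le d_{c_j}(u,v)+4\theta p+\beta s .$$
So $\mathrm{len}_{V\setminus F_j}(Q)\le p/4+\beta s/\eta$. Part (b) follows with $\beta_1=\lceil4\beta/\eta\rceil$. □

Two small balls may still be joined by many far-apart highways of almost equal length. Random discounts eliminate all but a few of them.

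**Lemma 6.** *There are edge weights in $[1,1+\xi]$ with unique shortest paths, called* geodesics *below, and an integer $2\le\Gamma\le(T/\xi)^{O(\log T)}$ with the following property. For all $u,v\in V$ and integers $\rho\ge1$, there is a set $\mathrm{Hub}(u,v,\rho)$ of $\mathsf{poly}$ vertices such that every geodesic from $B(u,\rho)$ to $B(v,\rho)$ with at least $\Gamma\rho$ edges reaches this set within its first $\Gamma\rho$ edges.*

*Proof.* For each $0\le j<T$, take the partition of Lemma 3 with $s=2^j$. Give each cluster $Z$ of each partition an independent *bonus* $b_Z$, with $\mathbb P[b_Z=i]=2^{-i-1}$ for $i\ge0$. Let $\mu=\theta/(4T^2)$ and
$$c_b(x)=c^*(x)+\theta-\mu\sum_{Z\ni x}b_Z .$$
If all bonuses are at most $4T$, then $c^*\le c_b\le c^*+\theta$. Call $b$ *tame* if all bonuses are strictly less than $4T$. This fails with probability at most $TN2^{-4T}\le T/N^3$.

Fix $u,v,j$ and put
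$$s=2^j,\qquad p=\beta_1s,\qquad\lambda=s/(8\sigma^2),\qquad\rho_j=\mu\lambda/9 .$$
For tame $b$, an *opening* is the initial $p$-edge subpath of a $c_b$-shortest path from $B(u,\rho_j)$ to $B(v,\rho_j)$. A cluster $Z$ of the $j$-th partition is a *contender* if $\mathrm{len}_Z(O)\ge\lambda$ for some opening $O$. Contenders lie in $B(u,3p)$.

*There are few contenders.* Let $\mathcal Z$ be a nonempty set of contenders for a tame $b$, and let $b'$ result from raising their bonuses by $1$. Take a shortest path whose opening witnesses one of them, and join its ends to $u$ and $v$. This shows that
$$d_{c_{b'}}(u,v)\le d_{c_b}(u,v)+8\rho_j-\mu\lambda<d_{c_b}(u,v).$$
A path that avoids $\mathcal Z$ keeps its length, so every $c_{b'}$-shortest $u$–$v$ path meets a cluster of $\mathcal Z$. By (∗), it does so within its first $6p$ edges. By (1), these edges meet at most $\kappa=12\sigma^2\beta_1$ clusters of the $j$-th partition.

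Fix a rule for selecting a shortest path. Given $b'$, an index in $\{1,\dots,\kappa\}$ then identifies a member of $\mathcal Z$. We can lower its bonus and repeat, because the remaining members are still contenders for $b$. Hence, on pairs $(b,\mathcal Z)$ with $|\mathcal Z|=q$, the map $(b,\mathcal Z)\mapsto b'$ is at most $\kappa^q$-to-one. Also $\mathbb P[b]=2^q\,\mathbb P[b']$. If $\nu$ is the number of contenders, it follows that
$$\mathbb E\Big[\mathbf 1_{\text{tame}}\binom\nu q\Big]\le(2\kappa)^q .$$
Take $q=4T$. Since $\binom\nu q\ge(\nu/q)^q$ for $\nu\ge q$, the probability that $b$ is tame and $\nu\ge4\kappa q$ is at most $2^{-q}\le N^{-4}$. By a union bound, with probability at least $1/2$, $b$ is tame and $\nu<16\kappa T$ for all $u,v,j$. Fix such a $b$.

Give the edge $xy$ weight $(c_b(x)+c_b(y))/2<1+\xi$. Break ties by adding $\zeta2^{-i}$ to the $i$-th edge, for a sufficiently small $\zeta>0$. The geodesics are then unique, and they are $c_b$-shortest paths.

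*The hubs.* For given $u,v,j$, let $Y$ be the set of vertices of $F_j$ that lie in contenders. By Lemma 5(a),
$$|Y|\le16\kappa T\cdot\mathsf{poly}\cdot s\le\mathsf{poly}\cdot p .$$
By (1), clusters that are not contenders account for at most $2\sigma^2\beta_1\lambda=p/4$ of the length of an opening. By Lemma 5(b), every opening therefore has at least $p/4$ vertices in $Y$. Lemma 2 gives $\mathsf{poly}$ vertices that hit the openings of all geodesics from $B(u,\rho_j)$ to $B(v,\rho_j)$.

Given $\rho$, let $s=2^j$ be the least power of two with $s\ge72\sigma^2\rho/\mu$. Then $\rho\le\rho_j$, and $p\le\Gamma\rho$ for $\Gamma=\lceil144\sigma^2\beta_1/\mu\rceil$. If $j<T$, use the hitting set above. Otherwise $\Gamma\rho>N$ and there is nothing to hit. □

The weights are now fixed. Subpaths and reversals of geodesics are geodesics. To *cut* a path is to partition its vertex sequence into consecutive subpaths, called *parts*.

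**Lemma 7.** *For every $X\subseteq V$ there is a family $\mathcal C(X)$ of at most $\mathsf{poly}\cdot|X|$ geodesics such that every geodesic can be cut into at most $\Lambda_0=(T/\xi)^{O(\log^2T)}$ parts, each of which avoids $X$ or is a subpath of a member of $\mathcal C(X)$.*

*Proof.* We first make Lemma 6 two-sided. For $u,v\in V$ and integers $\rho,\rho'\ge1$, consider the geodesics from $B(u,\rho)$ to $B(v,\rho')$ with at least $\Gamma(\rho+\rho')$ edges. We claim there is a family $\mathcal M(u,v,\rho,\rho')$ of $\mathsf{poly}$ geodesics such that each of these becomes a member of the family when at most $\Gamma\rho$ initial edges and at most $\Gamma\rho'$ final edges are removed.

By symmetry, assume $\rho\ge\rho'$. Such a geodesic reaches some $z\in\mathrm{Hub}(u,v,\rho)$ within $\Gamma\rho$ edges. Followed backwards from its end to $z$, it reaches some $z'\in\mathrm{Hub}(v,z,\rho')$ within $\Gamma\rho'$ edges. There are $\mathsf{poly}$ possible pairs $(z,z')$, and each determines the geodesic between them. This proves the claim.

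*The family.* Let $A_0=X$, and obtain $A_{i+1}$ by keeping each element of $A_i$ independently with probability $2^{-2^i}$. Call $(u,v)\in A_i^2$ *linked* if $d(u,v)<d(u,A_{i+1})$, where the distance to the empty set is infinite. Scanning $A_i$ by distance from $u$ shows that $u$ has at most $2^{2^i}$ partners in expectation. Since $\mathbb E|A_i|=2^{1-2^i}|X|$, each $i$ contributes at most $2|X|$ linked pairs in expectation.

Let $k=\lceil\log T\rceil+2$, so that $\mathbb E|A_k|\le1/4$. With probability at least $1/4$, $A_k$ is empty and there are at most $4k|X|$ linked pairs. Fix such an outcome. Let $\mathcal C(X)$ consist of the one-vertex paths in $X$, and of $\mathcal M(u,v,\rho,\rho')$ for all linked $(u,v)$ and all $\rho,\rho'\in\{1,2,4,\dots,2^T\}$.

*The cut.* Call a geodesic with $p$ vertices *$i$-far* if all its vertices are at distance at least $3p$ from $A_i$. Every geodesic is $k$-far, and a $0$-far geodesic avoids $X$. We show that an $(i+1)$-far geodesic $x_1\dots x_p$ can be cut into at most $1+24\Gamma T$ parts, each a single vertex, an $i$-far geodesic, or a subpath of a member of $\mathcal C(X)$. The lemma then follows with $\Lambda_0=(1+24\Gamma T)^k$.

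We may assume $A_i\neq\varnothing$. Let $\rho(j)$ be the least of $1,2,4,\dots$ that is at least $d(x_j,A_i)$. Put
$$a=\min_j\,(j+\Gamma\rho(j)),\qquad a'=\max_j\,(j-\Gamma\rho(j)),$$
attained at $j_1$ and $j_2$ respectively.

Suppose $a\le a'$. Then $\Gamma(\rho(j_1)+\rho(j_2))\le j_2-j_1$, so $\rho(j_1)+\rho(j_2)\le p/2$. Let $u,v\in A_i$ be nearest to $x_{j_1},x_{j_2}$. We have $d(u,v)\le3p/2$ and $d(u,A_{i+1})\ge5p/2$, so $(u,v)$ is linked. Hence $x_a\dots x_{a'}$ is a subpath of a member of $\mathcal M(u,v,\rho(j_1),\rho(j_2))$, and we make it one part.

Whether or not $a\le a'$, the remaining indices split into a prefix with $j<a$ and a suffix with $j>a'$. Group the prefix according to $2^g\le a-j<2^{g+1}$. There are at most $T$ nonempty groups.

- If $2^g<6\Gamma$, cut the group into single vertices.
- Otherwise $\rho(j)\ge(a-j)/\Gamma>1$ throughout the group, so $d(x_j,A_i)>\rho(j)/2\ge2^g/(2\Gamma)$. Cut the group into at most $12\Gamma$ parts of at most $2^g/(6\Gamma)$ vertices. Each is $i$-far.

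The suffix is symmetric. □

The family $\mathcal C(X)$ is small, but its members may be long and overlap heavily. We remove the overlap by applying Lemma 7 to samples of every density and comparing consecutive samples.

**Lemma 8.** *There is $\Lambda_1\le\mathsf{poly}\cdot\Lambda_0$ with the following property. For every nonempty $Y\subseteq V$ there is a family $\mathcal R(Y)$ of geodesics with $\sum_{R\in\mathcal R(Y)}|R\cap Y|\le\Lambda_1|Y|$, such that every geodesic can be cut into at most $\Lambda_1$ parts, each of which avoids $Y$ or is a subpath of a member of $\mathcal R(Y)$.*

*Proof.* Call $|P\cap Y|$ the *load* of $P$. Let $J\le T$ be least with $2^J>|Y|$. Put $X_0=Y$ and $X_J=\varnothing$. For $0<j<J$, use Lemma 2 to choose a set $X_j$ of size at most $3T|Y|/2^j$ that hits all geodesics of load at least $2^j$. Let $\mathcal C_j=\mathcal C(X_j)$, so that $\mathcal C_J=\varnothing$.

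For each geodesic and each $j$, fix the cut given by Lemma 7 for $X_j$, and call it the *$j$-cut*. Its parts that avoid $X_j$ are *$j$-gaps*, and they have load less than $2^j$. The other parts are *$j$-runs*, and they are subpaths of members of $\mathcal C_j$.

For each $j<J$, each $P\in\mathcal C_j$, and the first vertex $y$ of each part of the $(j+1)$-cut of $P$, add one path to $\mathcal R(Y)$. This path is the union of all subpaths of $P$ that contain $y$ and have load less than $2^{j+1}$. It has load less than $2^{j+2}$, so the total load is at most
$$\sum_{j<J}|\mathcal C_j|\,\Lambda_0\,2^{j+2}\le\mathsf{poly}\cdot\Lambda_0|Y| .$$

We claim that if $I$ is a subpath of some $P\in\mathcal C_j$ and has load less than $2^{j+1}$, then $I$ is a subpath of a member of $\mathcal R(Y)$. Use downward induction on $j$, and consider the $(j+1)$-cut of $P$.

- If $I$ is not inside one part, it contains the first vertex $y$ of some part. It then lies in the path added for $y$.
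- If $I$ is inside a gap, that whole gap lies in the path added for its first vertex.
- If $I$ is inside a run, then $j+1<J$ and $I$ is a subpath of a member of $\mathcal C_{j+1}$. Induction applies.

Now cut an arbitrary geodesic by the common refinement of its $j$-cuts for $0\le j\le J$. There are at most $(J+1)\Lambda_0$ parts. A part $I$ that meets $Y$ lies in a $0$-run and in a $J$-gap. So for some $j$ it lies in both a $j$-run and a $(j+1)$-gap, and the claim applies to $I$. □

**Lemma 9.** *There is a family of vertex sets, called* blocks, *and a number $\Lambda_2=(T/\xi)^{O(\log^2T)}$, such that each vertex is in at most $\Lambda_2$ blocks and the vertex set of each geodesic is a disjoint union of at most $\Lambda_2$ blocks.*

*Proof.* Let $Y_1=V$. Given a nonempty $Y_i$, let $V_i$ consist of its vertices that lie on at most $2\Lambda_1$ members of $\mathcal R(Y_i)$, and let $Y_{i+1}=Y_i\setminus V_i$. Then $|Y_{i+1}|\le|Y_i|/2$, so at most $T$ sets $V_i$ partition $V$.

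The blocks are the nonempty sets $I\cap V_i$, where $I$ is a dyadic interval of the vertex sequence of some $R\in\mathcal R(Y_i)$. Each vertex is in at most $2\Lambda_1T$ blocks. Every subpath of $R$ is a disjoint union of at most $2T$ dyadic intervals. So for a geodesic $Q$, Lemma 8 writes $Q\cap V_i$ as a disjoint union of at most $2T\Lambda_1$ blocks. Take $\Lambda_2=2T^2\Lambda_1$. □

*Proof (of **Theorem 1**).* Replace each edge $e$ by a path of $\lceil16\mathbf w(e)/\xi\rceil$ unit edges. The resulting graph has $N\ge16$ vertices, and $T=O(L)$. Apply Lemmas 6–9 to it with $\xi/2$ in place of $\xi$. Let $\mathbf w'(e)$ be $\xi/16$ times the new weight of the path that replaced $e$. Then
$$\mathbf w(e)\le\mathbf w'(e)\le(1+\xi/16)(1+\xi/2)\,\mathbf w(e)\le(1+\xi)\,\mathbf w(e),$$
and the $\mathbf w'$-shortest paths correspond to the geodesics between original vertices.

Place $f(e)$ on one interior vertex of the path that replaced $e$, and place $0$ on all other vertices. The vector of block sums changes by at most $\Lambda_2$ in $\ell_1$ between neighboring inputs. By Lemma 1, releasing it with $\mathrm{Lap}(\Lambda_2/\varepsilon)$ noise is $\varepsilon$-DP.

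Answer each query by adding the noisy sums of its blocks. There are at most $N\Lambda_2$ blocks, so with probability $1-\gamma$ every noise value has magnitude at most $(\Lambda_2/\varepsilon)\ln(N\Lambda_2/\gamma)$. Every answer then has error at most $\Lambda_2^2\ln(N\Lambda_2/\gamma)/\varepsilon$, which is of the stated form. □

**Runtime Analysis.** We may assume that $1/\xi$ is an integer. All costs are then multiples of $\mu$, and $\zeta=\mu/2$ suffices for tie-breaking. The construction uses shortest paths, maximal separated sets, sparse partitions and greedy hitting sets on the subdivided graph. The random choices in Lemmas 6 and 7 succeed with constant probability, and the resulting sizes can be checked. The weights and blocks are therefore computed in expected time polynomial in $n$, $W$ and $1/\xi$, without reading $f$.

**Theorem 2** is proved in **Appendix A**, and **Corollary 2** in **Appendix B**.

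## 4 Conclusion and Future Work

For undirected graphs with polynomially bounded weights, changing the weights by any fixed factor $1+\xi$ lowers the worst-case error of private counting on exact shortest paths to $2^{(\log\log n)^{\Theta(1)}}$. Even a distortion of $2^{(\log n)^{0.99}}$ does not make it polylogarithmic.

**The Exponent.** We have not determined the exponent of $\log\log n$, which lies between 2 and 3. The upper bound uses two nested hierarchies of depth $O(\log\log n)$, in Lemmas 4 and 7. A version of Lemma 6 with polylogarithmic $\Gamma$ would give exponent 2.

**Other Route Systems.** It is open whether the dependence on $W$ can be removed. Also, Theorem 2 concerns routes induced by weights of bounded distortion. It does not rule out polylogarithmic error for low-stretch routes that are only required to be closed under subpaths.

## A Proof of Theorem 2

We build a gadget with many paths that pairwise share at most one marked edge. We then compose the gadget with itself, so that any reweighting is nearly uniform on some copy of it. In that copy, shortest paths agree with the designated paths on at least half of the marked edges.

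Fix an integer $k\ge1$, and let
$$\ell=2^k,\qquad p=\ell^k,\qquad D=400p,\qquad\eta=\frac1{32k2^k\ell}.$$

**The gadget.** In all graphs below, each vertex $x$ has an integer height $\mathrm{ht}(x)$, and edges join consecutive heights. A path is *ascending* if its heights increase.

The graph $H_i$ has heights $0,\dots,h_i$. Its *entries* and *exits* are the vertices at heights $0$ and $h_i$. It has $M_i$ numbered ascending entry–exit paths, called *lines*. The graph $H_0$ is a single edge, and its $M_0=D$ lines all equal that edge.

To build $H_{i+1}$, let $q=\ell M_i^2$ and $v_j=(j,j^2)\in\mathbb Z_q^2$. For $x\in\mathbb Z_q^2$ and $0\le r<\ell$, take a copy $C(x,r)$ of $H_i$ with heights shifted by $2rh_i$. For $r<\ell-1$, add the following *connectors*, which are internally disjoint new ascending paths with $h_i$ edges:

- for $1\le j\le M_i$, one with label $j$, from the end of line $j$ in $C(x,r)$ to the start of line $j$ in $C(x+v_j,r+1)$;
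- one with label $0$ from each exit of $C(x,r)$ to each entry of $C(x,r+1)$.

The line $(x,j)$ of $H_{i+1}$ follows line $j$ through the copies $C(x+rv_j,r)$, using connectors with label $j$. Thus $h_{i+1}=(2\ell-1)h_i$ and $M_{i+1}=\ell^2M_i^5$. By induction, every vertex lies on an ascending entry–exit path, and every entry or exit is an end of a line.

Call the copies of $H_0$ in $H_k$ *base edges*. The following hold by induction.

(i) Each line of $H_k$ has $p$ base edges, and each base edge is on $D$ lines. Indeed, each line of a copy $C(x,r)$ extends to exactly one line of $H_{i+1}$.

(ii) Two distinct lines share at most one base edge. Lines with the same label use disjoint copies. Lines with labels $j\ne j'$ share at most one copy, since $0<|(r-r')(j-j')|<q$ for $r\neq r'$, and in that copy they are distinct lines.

Obtain $H^+$ from $H_k$ by adding a source $z_0$, a vertex $z_0'$ and a sink $z_1$. Add the edge $z_0z_0'$, and new ascending paths with $h_k$ edges from $z_0'$ to each entry and from each exit to $z_1$. Shift heights so that $\mathrm{ht}(z_0)=0$ and $\mathrm{ht}(z_1)=h^+=3h_k+1$.

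**The graph.** Let $G_0$ be an edge. Let $G_m$ be $H^+$ with each edge replaced by a copy of $G_{m-1}$, whose source is at the lower end. Our graph is $G_J$, where $J=\lceil\eta^{-1}\log t\rceil$.

To bound its size, note that $h_i\le M_0^2$ for $i\le k$. By induction $|E(H_i)|\le M_i^2$, because
$$|E(H_{i+1})|\le\ell q^2(M_i^2+2M_i^2h_i)\le3\ell^3M_i^8\le M_{i+1}^2 .$$
So $|E(H^+)|<M_k^4$. Since $M_{i+1}\le M_i^7$,
$$\log|V(G_J)|\le4J\cdot7^k\log D=O(k^328^k\log t)\le C_1\,32^k\log t\tag{3}$$
for an absolute constant $C_1$.

**A nearly uniform copy.** Fix a $t$-reweighting $\mathbf w'$. The *ratio* of a copy of $G_m$ is the $\mathbf w'$-distance in $G_J$ between its source and sink, divided by their original distance $(h^+)^m$. All ratios lie in $[1,t]$.

Start at $G_J$. Whenever an immediate subcopy has a ratio larger by a factor of more than $1+\eta$, move to it. Since $(1+\eta)^J\ge t$, we stop at a copy of $G_m$ with $m\ge1$.

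Regard this copy as $H^+$ with its edges replaced. After rescaling $d_{\mathbf w'}$, we obtain a metric $d'$ in which the ends of each edge of $H^+$ are at distance at most $1$, and $d'(z_0,z_1)=h^+/(1+\eta)$. On the vertices of $H^+$, define
$$\phi(x)=d'(z_0,x),\qquad\psi(x)=\mathrm{ht}(x)-\phi(x).$$
Then $\psi$ is nondecreasing along ascending paths. Hence $0\le\psi\le\psi(z_1)\le4\eta h_k$.

For a copy $C$ of $H_i$ in $H_k$, let $\Delta(C)=\max_C\psi-\min_C\psi$. Inside a copy $C'$ of $H_{i+1}$, the connectors with label $0$ give an ascending path from every vertex of $C(x,r)$ to every vertex of $C(x,r+1)$. So $\sum_r\Delta(C(x,r))\le\Delta(C')$ for each $x$. For $i\ge1$, the average of $\Delta$ over the copies of $H_i$ is therefore at most
$$4\eta h_k/\ell^{k-i}\le4\eta2^kh_i\le8\eta2^k\ell\,h_{i-1}=h_{i-1}/(4k).$$

Call a copy $C$ of $H_i$ *flat* if $\Delta(C)<h_{i-1}/2$. By Markov's inequality, at most a $1/(2k)$ fraction of the copies of $H_i$ are not flat. Call a base edge *clean* if the copies of $H_1,\dots,H_k$ that contain it are all flat. At least half of the base edges are clean.

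**Shortest paths follow the lines.** Let $a,b$ be the ends of an ascending path of $H^+$. Suppose a $\mathbf w'$-shortest $a$–$b$ path visits the vertex $x$ of $H^+$ and later the vertex $x'$. If $\psi$ varies by at most $\Delta$ on $\{a,b,x,x'\}$, then
$$\begin{aligned}\mathrm{ht}(b)-\mathrm{ht}(a)&\ge d'(a,b)=d'(a,x)+d'(x,x')+d'(x',b)\\&\ge(\phi(x)-\phi(a))+(\phi(x)-\phi(x'))+(\phi(b)-\phi(x'))\\&\ge\mathrm{ht}(b)-\mathrm{ht}(a)+2(\mathrm{ht}(x)-\mathrm{ht}(x'))-3\Delta .\end{aligned}$$
Therefore
$$\mathrm{ht}(x)-\mathrm{ht}(x')\le3\Delta/2.\tag{4}$$

Let $P$ be a line of $H_k$, and let $Q$ be the chosen $\mathbf w'$-shortest path between its ends. Visiting $z_0'$ or $z_1$ would require a drop of $h_k>6\eta h_k$ in height, contradicting (4). Since $Q$ is simple, the subcopies of $G_{m-1}$ that it crosses form a simple path in $H_k$. We call this path $Q$ as well.

Suppose that the portion of $Q$ in a flat copy of $H_i$ is a path between the ends of a line $(x,j)$ of that copy. By (4), it crosses no connector downwards. It thus visits one subcopy in each of the $\ell$ layers, using connectors whose labels $j_1,\dots,j_{\ell-1}$ satisfy
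$$\sum_rv_{j_r}=(\ell-1)v_j\quad\text{in }\mathbb Z_q^2 .$$
As integer vectors, both sides have coordinates in $[0,q)$, so equality holds over the integers. This gives $\sum_r(j_r-j)^2=0$. Hence $Q$ uses exactly the connectors and subcopies of the line $(x,j)$. In each of these subcopies it runs between the ends of line $j$.

Applying this observation from $H_k$ downwards shows that *a clean base edge lies on $Q$ if and only if it lies on $P$.*

Represent each clean base edge by the unique edge at the source of the copy of $G_{m-1}$ that replaces it. The path $Q$ uses this edge exactly when it crosses that copy. The counting queries therefore include the $M_k\times N$ incidence matrix $A$ of lines against clean base edges, where $N$ now denotes the number of clean base edges. By (i), $M_k\le2ND/p$.

**Reconstruction.** By (i) and (ii), $A^{\top}A-DI$ is a $0/1$ matrix with at most $Dp$ ones per row. Its squared eigenvalues sum to at most $NDp$. So at most $4Np/D=N/100$ eigenvalues of $A^\top A$ are below $D/2$. Let $\Pi$ project onto the span of the other eigenvectors, and let $A^\dagger$ be the corresponding truncated pseudoinverse. Then $A^\dagger A=\Pi$, $\Pi A^\dagger=A^\dagger$ and $\|A^\dagger\|^2\le2/D$.

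Let $\lambda=\lfloor1/(12\varepsilon)\rfloor\ge1/(24\varepsilon)$, and suppose that $\alpha\le\lambda\sqrt p/40$. Draw $\chi\in\{\pm1\}^N$ uniformly. Give the $e$-th representative edge the attribute $\lambda(1+\chi_e)/2$, and give all other edges $0$.

From the algorithm's output we obtain a vector $A\chi+g$, where $\|g\|_\infty\le2\alpha/\lambda$ with probability at least $2/3$. Put $\hat\chi=A^\dagger(A\chi+g)$. In that event,
$$\|\hat\chi-\chi\|_2^2=\|(I-\Pi)\chi\|_2^2+\|A^\dagger g\|_2^2,\qquad\|A^\dagger g\|_2^2\le\frac{16N\alpha^2}{p\lambda^2}\le\frac N{100}.$$
Also $\mathbb E\|(I-\Pi)\chi\|_2^2\le N/100$. Guess each $\chi_e$ by the sign of $\hat\chi_e$. Each wrong guess contributes at least $1$ to $\|\hat\chi-\chi\|_2^2$. The expected fraction of wrong guesses is thus at most $1/3+2/100<3/8$.

On the other hand, flipping $\chi_e$ takes $\lambda$ steps between neighboring inputs. Each step moves the output distribution by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation, for a total of at most $1/4$. Every guess is therefore wrong with probability at least $3/8$, a contradiction. Hence
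$$\alpha>\frac{\lambda\sqrt p}{40}\ge\frac{2^{k^2/2}}{960\,\varepsilon}.$$

Finally, take $k=\lfloor\frac15\log(y/C_1)\rfloor$. By (3), the graph has at most $n$ vertices. For $y\ge C_0$ with $C_0$ large enough, $2^{k^2/2}/960\ge2^{(\log y)^2/60}$. □

## B Proof of Corollary 2

The *hereditary discrepancy* of a set system is the least $\Delta$ such that every subset of the ground set has a $\pm1$ coloring whose sum over each set is at most $\Delta$ in absolute value. An *exact hopset* with hopbound $\beta$ is a set of added edges, each weighted by the distance between its ends, after which every pair has a shortest path with at most $\beta$ edges. We work in the subdivided graph from the proof of Theorem 1, and enlarge the constant in $\Lambda$ as needed.

*Proof (of the discrepancy bound).* Each vertex is in at most $\Lambda_2$ blocks. By the Beck–Fiala theorem [4], every vertex subset therefore has a coloring with imbalance at most $2\Lambda_2$ on each block. The imbalance on a geodesic is then at most $2\Lambda_2^2$. Apply this to subsets of the original vertices, or of the vertices that represent original edges. □

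*Proof (of the hopset bound).* Apply Lemma 8 with $Y$ the set of original vertices. For each $R\in\mathcal R(Y)$, list its original vertices as $y_0,y_1,\dots$, and add all edges $y_{a2^g}\,y_{(a+1)2^g}$. This adds at most $2\Lambda_1n$ edges in total. Any two original vertices of $R$ are now joined by a shortest path with at most $2T$ edges. Consecutive original vertices on a geodesic are adjacent in $G$, so the hopbound is at most $\Lambda_1(2T+1)$. □
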